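\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Coupled Best Proximity Point Theorem for Response Functions in Duopoly Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Dzhabarova, Kabaivanov, Ruseva and Zlatanov on coupled best proximity points in uniformly convex Banach spaces. Existence, uniqueness, convergence of the successive iterations and the a priori and a posteriori error estimates all come from two inequalities. We need no boundedness lemma, no subsequences and no argument by contradiction. When the response functions act on the whole product of the production sets, we obtain every assertion of the theorem with the original constants. On a proper invariant subset we obtain the same assertions, except that one more distance enters the error estimates. An example shows that the estimates are false there without it.
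\end{abstract}

\begin{keyword}
coupled best proximity points \sep coupled fixed points \sep error estimates \sep uniform convexity \sep duopoly equilibrium
\MSC[2010] 41A25 \sep 47H10 \sep 54H25 \sep 46B20
\end{keyword}

\end{frontmatter}

\section{Introduction}

A map that exchanges two disjoint sets has no fixed point, but it may have a best proximity point, that is, a point which it moves by exactly the distance between the sets. Eldred and Veeramani \cite{EV} proved that cyclic contractions of closed convex sets in uniformly convex Banach spaces have such points, and Zlatanov \cite{Z} estimated the error of the successive iterations.

In a duopoly the next output of each firm depends on the current outputs of both. This leads to a pair of response functions $F$, $f$ of two variables, with values in the production sets $A_x$, $A_y$. The main theorem of Dzhabarova, Kabaivanov, Ruseva and Zlatanov \cite[Theorem 2]{DKRZ} provides a unique coupled best proximity point for such a pair, together with error estimates. Its proof uses two lemmas from \cite{EV}, six further lemmas and a separate chain of inequalities for uniqueness.

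The closest related proofs that we know are those of Gupta and Rohilla \cite[Theorem 2.6]{GR}, for maps of two variables, and of Kosuru and Veeramani \cite[Theorems 3.4 and 3.7]{KV}, for maps of one variable. The first obtains the Cauchy property by contradiction, from subsequences with minimal indices. The second starts by proving, again by contradiction, that the orbits are bounded. In uniformly convex spaces both rely on sequential lemmas of the kind proved in \cite{EV}, and neither gives error estimates for the iterations. Coupled problems can also be turned into cyclic ones on a product space \cite{ZZ}, but this leaves the work to the one-variable theorem.

We argue directly. One inequality shows that the steps of the iteration tend to zero. A second shows that any two points which are moved only a little are close to each other, as in Palais' proof of the Banach contraction principle \cite{P}. The first inequality contains a free auxiliary point, and choosing this point off the orbit gives the error estimates of \cite{DKRZ}. This choice also replaces an incorrect step in their original derivation (Section \ref{sec:product}).

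One feature of the statement in \cite{DKRZ} needs comment. The maps are defined on a set $D\subseteq A_x\times A_y$, while the initial guess ranges over all of $A_x\times A_y$. Taken literally, this requires $D=A_x\times A_y$, and in that case we prove the theorem exactly as stated. One may instead allow a smaller $D$ and take the initial guess in $D$. We prove existence, uniqueness and convergence in this generality too. The original error estimates, however, are then false (Section \ref{sec:example}), and we prove a corrected form of them.

\section{Preliminaries}

The modulus of convexity of a Banach space $(X,\|\cdot\|)$ is the nondecreasing function
$$
\delta(\varepsilon)=\inf\left\{1-\left\|\frac{a+b}{2}\right\|:\|a\|\le 1,\ \|b\|\le 1,\ \|a-b\|\ge\varepsilon\right\},\qquad \varepsilon\in(0,2].
$$
The space is uniformly convex if $\delta$ is positive on $(0,2]$. The modulus is of power type with constants $C,q>0$ if $\delta(\varepsilon)\ge C\varepsilon^q$ on $(0,2]$.

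Throughout, $A_x$ and $A_y$ are nonempty convex subsets of a uniformly convex Banach space $X$, and
$$d={\rm dist}(A_x,A_y)=\inf\{\|x-y\|:x\in A_x,\ y\in A_y\}.$$
We fix a nonempty set $D\subseteq A_x\times A_y$ and maps $F:D\to A_x$, $f:D\to A_y$ such that $T(x,y)=(F(x,y),f(x,y))$ maps $D$ into itself. The space $X\times X$ carries the norm $\|(x,y)\|=\max\{\|x\|,\|y\|\}$.

\begin{definition}[\cite{DKRZ}]
A pair $(\xi,\eta)\in D$ is a coupled fixed point of $(F,f)$ if $T(\xi,\eta)=(\xi,\eta)$. It is a coupled best proximity point of $(F,f)$ if $\|\eta-F(\xi,\eta)\|=\|\xi-f(\xi,\eta)\|=d$.
\end{definition}

\begin{definition}[\cite{DKRZ}]
The pair $(F,f)$ is a cyclic contraction of type two if there are $\alpha,\beta\ge0$ with $k=\alpha+\beta<1$ such that
\begin{equation}\label{eq:contraction}
\|F(x,y)-f(u,v)\|\le\alpha\|x-v\|+\beta\|u-y\|+(1-k)d\qquad\mbox{for all }(x,y),(u,v)\in D.
\end{equation}
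\end{definition}

For an initial guess $p_0=(x_0,y_0)\in D$ the successive iterations are $p_n=(x_n,y_n)=T^np_0$. As in \cite{DKRZ}, we put
$$
M_n=\max\{\|x_n-y_n\|,\|x_n-y_{n+1}\|\},\qquad N_n=\max\{\|x_n-y_n\|,\|x_{n+1}-y_n\|\}.
$$

\section{Main Results}

\subsection{Auxiliary results}

For $t\ge0$ let
$$
K_t=\{a\in A_x-A_y:\|a\|\le d+t\},\qquad \omega(t)={\rm diam}\,K_t,
$$
where the empty set has diameter $0$. Uniform convexity is used only in the next lemma. It is the classical midpoint argument, which also underlies the lemmas of \cite{EV}, the property UC of \cite{SKV} and the estimates of \cite{Z}.

\begin{lemma}\label{lem:omega}
We have $\lim_{t\to0^+}\omega(t)=\omega(0)=0$. If $d>0$ and $\delta$ is of power type with constants $C,q$, then
\begin{equation}\label{eq:power}
\omega(t)\le(d+t)\sqrt[q]{\frac{t}{Cd}}.
\end{equation}
\end{lemma}

\begin{proof}
If $d=0$, then $\omega(t)\le2t$. Let $d>0$ and let $a,b\in K_t$ be distinct. The set $A_x-A_y$ is convex, so $\|(a+b)/2\|\ge d$. The definition of $\delta$, applied to $a/(d+t)$ and $b/(d+t)$, gives
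$$
\delta\left(\frac{\|a-b\|}{d+t}\right)\le1-\frac{d}{d+t}\le\frac td.
$$
Hence, for each $\varepsilon\in(0,2]$, we have $\omega(t)\le(d+t)\varepsilon$ whenever $0\le t<d\,\delta(\varepsilon)$. This proves the first claim. Inserting $\delta(\varepsilon)\ge C\varepsilon^q$ in the same display gives (\ref{eq:power}).
\end{proof}

For $p=(x,y)$ and $p'=(u,v)$ in $D$ define
$$
e(p,p')=\max\{\|x-v\|,\|u-y\|\}-d.
$$
The same maximum of crossed distances is used in \cite{GR}. The function $e$ is symmetric and nonnegative, and $e(p,p)=\|x-y\|-d$. A point $p$ is a coupled best proximity point if and only if $e(p,Tp)=0$.

\begin{lemma}\label{lem:e}
Let $(F,f)$ be a cyclic contraction of type two and let $p,p',w\in D$. Then
\begin{enumerate}[\normalfont (a)]
\item $e(Tp,Tp')\le k\,e(p,p')$;
\item $|e(p,w)-e(p',w)|\le\|p-p'\|$; in particular $e$ is continuous on $D\times D$;
\item if $e(p,w)\le t$ and $e(p',w)\le t$, then $\|p-p'\|\le\omega(t)$; in particular $p=p'$ if $t=0$.
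\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=(x,y)$, $p'=(u,v)$, $w=(a,b)$. By (\ref{eq:contraction}), $\|F(p)-f(p')\|-d\le k\,e(p,p')$, and the same holds with $p$ and $p'$ interchanged. This is (a). Part (b) is the triangle inequality. In (c) the four vectors $x-b$, $u-b$, $a-y$, $a-v$ lie in $K_t$, so $\|x-u\|\le\omega(t)$ and $\|y-v\|\le\omega(t)$.
\end{proof}

\subsection{Coupled best proximity points}

\begin{theorem}\label{th:main}
Let $A_x$, $A_y$ be nonempty convex subsets of a uniformly convex Banach space $X$, let $D\subseteq A_x\times A_y$ be nonempty and closed in $X\times X$, and let $(F,f):D\to D$ be a cyclic contraction of type two, with $k=\alpha+\beta$.

Then $(F,f)$ has exactly one coupled best proximity point $(\xi,\eta)$. It satisfies $\xi=F(\xi,\eta)$, $\eta=f(\xi,\eta)$ and $\|\xi-\eta\|=d$, and $x_n\to\xi$, $y_n\to\eta$ for every initial guess in $D$.

Suppose also that $d>0$ and that $\delta$ is of power type with constants $C,q$, and put
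$$
E(R)=\frac{R}{1-k^{1/q}}\sqrt[q]{\frac{R-d}{Cd}},\qquad R\ge d.
$$
If $D=A_x\times A_y$, or more generally if $D$ contains all the pairs $(x_j,y_{j+1})$ and $(x_{j+1},y_j)$, then we have
\begin{enumerate}[\normalfont (i)]
\item the a priori estimates $\|\xi-x_m\|\le E(M_0)\,k^{m/q}$ and $\|\eta-y_m\|\le E(N_0)\,k^{m/q}$ for $m\ge0$;
\item the a posteriori estimates $\|\xi-x_n\|\le E(M_{n-1})\,k^{1/q}$ and $\|\eta-y_n\|\le E(N_{n-1})\,k^{1/q}$ for $n\ge1$.
\end{enumerate}
For arbitrary $D$ these estimates hold with each of $M_j$, $N_j$ replaced by $\max\{M_j,N_j\}$.
\end{theorem}

In the notation of \cite{DKRZ}, $M_j-d=\max\{W_{j,j+1}(x,y),W_{j,j}(x,y)\}$ and $N_j-d=\max\{W_{j,j+1}(y,x),W_{j,j}(y,x)\}$. Thus (i) and (ii) are exactly the estimates stated there, where $d>0$ is implicit in the division by $d$.

\begin{proof}
The letters (a), (b), (c) refer to Lemma \ref{lem:e}.

\emph{Two inequalities.} Take any $w\in D$ and any $t\ge\max\{e(p_0,w),e(p_1,w)\}$. By (a), both $e(p_n,T^nw)$ and $e(p_{n+1},T^nw)$ are at most $k^nt$. So (c) gives
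\begin{equation}\label{eq:step}
\|p_n-p_{n+1}\|\le\omega(k^nt).
\end{equation}
Next, let $p,p'\in D$ satisfy $\|p-Tp\|\le\varepsilon$ and $\|p'-Tp'\|\le\varepsilon$. By (b) and (a),
$$e(p,p')\le2\varepsilon+e(Tp,Tp')\le2\varepsilon+k\,e(p,p'),$$
so $e(p,p')\le2\varepsilon/(1-k)$. Taking $p=p'$ gives the same bound for $e(p',p')$. Hence (c), with $w=p'$, yields
\begin{equation}\label{eq:close}
\|p-p'\|\le\omega\left(\frac{2\varepsilon}{1-k}\right).
\end{equation}

\emph{Existence.} By (\ref{eq:step}) and Lemma \ref{lem:omega}, $\|p_n-Tp_n\|\to0$. By (\ref{eq:close}) the sequence $\{p_n\}$ is therefore Cauchy, and it converges to some $z=(\xi,\eta)\in D$. From (b) and (a) we get
$$
e(z,z)=\lim_{n\to\infty}e(p_n,p_n)\le\lim_{n\to\infty}k^ne(p_0,p_0)=0,\qquad
e(Tz,z)=\lim_{n\to\infty}e(Tz,Tp_n)\le k\,e(z,z)=0.
$$
Thus $\|\xi-\eta\|=d$, the point $z$ is a coupled best proximity point, and $Tz=z$ by (c).

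\emph{Uniqueness.} By (\ref{eq:close}) with $\varepsilon=0$ the map $T$ has only one fixed point, so all orbits converge to the same $z$. If $e(p,Tp)=0$, then $e(T^2p,Tp)=0$ by (a), and $T^2p=p$ by (c). Hence $p=\lim_{n\to\infty}T^{2n}p=z$.

\emph{Error estimates.} For $w$ and $t$ as in (\ref{eq:step}), inequality (\ref{eq:power}) gives
\begin{equation}\label{eq:error}
\|z-p_m\|\le\sum_{n=m}^\infty\omega(k^nt)\le(d+t)\sqrt[q]{\frac{t}{Cd}}\,\sum_{n=m}^\infty k^{n/q}=E(d+t)\,k^{m/q}.
\end{equation}
It remains to choose $w$. We have $\|x_1-y_1\|\le\|x_0-y_0\|$ by (a), so each row of the following table gives an admissible $t$, provided that $w\in D$.
$$
\begin{array}{c|c|c|c}
w & d+e(p_0,w) & d+e(p_1,w) & d+t\\ \hline
(x_0,y_1) & M_0 & \max\{\|x_1-y_1\|,\|x_0-y_1\|\} & M_0\\
(x_1,y_0) & N_0 & \max\{\|x_1-y_0\|,\|x_1-y_1\|\} & N_0\\
(x_0,y_0) & \|x_0-y_0\| & \max\{\|x_1-y_0\|,\|x_0-y_1\|\} & \max\{M_0,N_0\}
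\end{array}
$$
By (\ref{eq:error}), the first two rows prove (i), and the third proves its version for arbitrary $D$. In both cases (ii) is (i) with $m=1$ and initial guess $p_{n-1}$.
\end{proof}

\section{Application of the Main Results in Duopoly Markets}

\subsection{Every pair of outputs is admissible}\label{sec:product}

In the duopoly models with disjoint production sets \cite[Assumptions 3 and 4]{DKRZ}, inequality (\ref{eq:contraction}) is imposed on all of $A_x\times A_y$. Theorem \ref{th:main} therefore gives a unique market equilibrium, together with the estimates (i) and (ii). For a single good we have $X=\mathbb R$ and $\delta(\varepsilon)=\varepsilon/2$. Since our proof does not need $q>1$, we may take $C=1/2$ and $q=1$.

Even in this setting the estimates cannot be derived as in \cite{DKRZ}. The proof of Lemma 3 there expands $x_{n+1}$ as $F(x_n,y_{n+j})$ in place of $F(x_n,y_n)$. This leads to the inequality
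$$\|x_{n+1}-y_{n+2}\|-d\le k\,(\|x_n-y_{n+1}\|-d),$$
on which the estimates are based. It fails in the last example of \cite{DKRZ}, where $A_x=[0,1]$, $A_y=[2,3]$,
$$
F(x,y)=\frac x2-\frac y4+1,\qquad f(x,y)=-\frac x4+\frac y2+\frac54.
$$
Indeed, starting from $(1,3)$ we get $x_1=3/4$, $y_1=5/2$, $y_2=37/16$, so $|x_1-y_2|-d=9/16>1/2=|x_0-y_1|-d$. Comparing with the orbit of $(x_0,y_1)$, as we did above, avoids this inequality.

\subsection{Only some pairs of outputs are admissible}\label{sec:example}

We show that (i) and (ii) can fail, by an arbitrarily large factor, when $A_x$, $A_y$ and $D$ are closed and convex but $D\ne A_x\times A_y$. This example plays no part in the proof of Theorem \ref{th:main}.

\emph{The space.} Let $|\cdot|$ be the Euclidean norm on $\mathbb R^3$, let $J(r,s,t)=(r+s,s,t)$, and put $\|a\|=\max\{|a|,|Ja|\}$. Since $|J^{\pm1}a|\le2|a|$, each of the two Hilbert norms $\nu(a)=|a|$ and $\nu(a)=|Ja|$ satisfies $\|a\|/2\le\nu(a)\le\|a\|$. If $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\varepsilon$, the parallelogram law gives $\nu((a+b)/2)^2\le1-\varepsilon^2/16$ for both of them. Hence $\delta(\varepsilon)\ge\varepsilon^2/32$, and we take $C=1/32$, $q=2$.

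\emph{The response functions.} Fix $L\ge5$ and put $h=1/(4L^2)$, $S=[0,h]\times[0,1]$,
$$
A_x=\{1\}\times S,\qquad A_y=\{0\}\times S,\qquad D=\{((1,s,t),(0,s,t)):(s,t)\in S\}.
$$
These sets are closed and convex, and $d=1$. For $(x,y)=((1,s,t),(0,s,t))\in D$ let
$$
F(x,y)=(1,h,Ls),\qquad f(x,y)=(0,h,Ls).
$$
Then $T(D)\subseteq D$, because $Lh\le1$. Let $(u,v)=((1,s',t'),(0,s',t'))\in D$ and $\sigma=|s-s'|\le h$. Both $x-v$ and $u-y$ have norm at least $1$. One of them has first two coordinates $(1,\sigma)$, and so has norm at least $1+\sigma$. Therefore
$$
\|F(x,y)-f(u,v)\|=\sqrt{1+L^2\sigma^2}\le1+\frac{L^2h\sigma}{2}=1+\frac\sigma8\le\frac18\|x-v\|+\frac18\|u-y\|+\frac34.
$$
This is (\ref{eq:contraction}) with $\alpha=\beta=1/8$, so $k^{1/q}=1/2$.

\emph{The iterations.} Start from $x_0=(1,0,0)$, $y_0=(0,0,0)$. Then $x_1=(1,h,0)$, $y_1=(0,h,0)$ and $x_n=\xi=(1,h,Lh)$ for $n\ge2$. Moreover $M_0=\|(1,-h,0)\|=\sqrt{1+h^2}\le1+h^2/2$. Both (i) and (ii) would bound $\|\xi-x_1\|$ by
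$$
E(M_0)\,k^{1/q}=M_0\sqrt{32(M_0-1)}\le4hM_0<5h,
$$
whereas $\|\xi-x_1\|=Lh$. Since $L\ge5$ is arbitrary, no constant factor repairs these estimates.

\subsection{Conclusion}

The coupled best proximity point theorem follows from the two inequalities (\ref{eq:step}) and (\ref{eq:close}), and these use only the contraction condition, the triangle inequality and one midpoint estimate. The hypotheses of \cite{DKRZ} that $D$ is convex, that $A_x$ and $A_y$ are closed and that $q>1$ are not needed. The original error estimates are valid when all pairs of outputs are admissible. Under a joint constraint on the outputs they remain valid with $\max\{M_j,N_j\}$ in place of $M_j$ and $N_j$.

\end{document}
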